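# The Minimax Error of Federated Learning over Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately federated learning (FL) can minimize a smooth, strongly convex loss over fading uplinks. Mu, Shen and Eldar proposed SNR-aware aggregation weights for this problem and gave an $\mathcal O(1/t)$ bound. We replace that bound by the minimax error itself, evaluated along the realized fading path. After $T$ rounds, the minimax mean squared error is $\mu^{-2}/(\Lambda_T-\Gamma_T+\mathcal O(1))$, where $\mu$ is the strong convexity constant and $\Lambda_T,\Gamma_T$ are explicit sums over the path. This holds whenever $\Lambda_T$ grows linearly, and $\Gamma_T$ is at most logarithmic. The converse covers nonlinear encoders with feedback and advance knowledge of the channel, provided that clients keep no gradients between rounds. The matching scheme is uncoded and needs only causal channel knowledge at the receiver. We also prove a finite-time bound on the loss for every fading path. It removes a factor of the condition number from the earlier noise term and forgets the initial error at an accelerated exponential rate.**

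## I. INTRODUCTION

Many convergence guarantees are now available for wireless federated learning (FL), but they say little about the best accuracy that a given fading channel permits. Mu, Shen and Eldar [1] studied federated averaging (FEDAVG) [2] over orthogonal fading uplinks, with channel state information at the receiver (CSIR) only. Their server weights client $i$ in round $t$ in proportion to $R_{i,t}=\mathsf{SNR}_{i,t}/(\sigma_i^2(1+\mathsf{SNR}_{i,t}))$, where $\sigma_i^2$ bounds the client's gradient variance. For an $L$-smooth, $\mu$-strongly convex loss with $\kappa=L/\mu$ and initial distance $D$, their main theorem states that

$$\mathbb E F(x_t)-f^*\le \frac{L}{2(t+\alpha)}\Big(\frac{4}{\mu^2R_t}+(1+\alpha)D^2\Big),\tag{1}$$

where $R_t=\sum_iR_{i,t}$ and $\alpha\ge 2\kappa^2-1$. The right side ignores all earlier fades, so (1) should be read as a bound for time-invariant SNRs, or for the worst round. It also leaves open whether better server updates or better encoders could reduce the error.

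Other analyses of FL over physical channels, such as [3], [4], likewise give rates up to constant factors. Order-wise converses are known for convex optimization [5] and estimation [6] over static Gaussian channels. The closest converse to ours is that of Barnes and Özgür [7]. It bounds the Fisher information carried by one transmission through the factor $\ln(1+\mathsf{SNR})$, which is tight as the SNR vanishes. The sharp factor $\mathsf{SNR}/(1+\mathsf{SNR})$ comes from the classical rate-distortion argument behind the optimality of uncoded Gaussian transmission [8] and Oohama's converse for the CEO problem [9]. We use Oohama's splitting of mutual information, and add a local expansion that identifies the next term.

A second relevant literature concerns stochastic optimization without a channel. Sharp asymptotic constants for stepsizes of order $1/t$ go back to Chung [10]. Accelerated rates are known up to constants under additive noise [11], [12] and multiplicative noise [13]. Our potential function is modeled on those of the deterministic methods in [14], [15]. Condat and Richtárik [16] recently obtained an expansion with a logarithmic term for the best stepsize schedule of proximal stochastic gradient descent (SGD) on convex problems. Here we optimize over encoders and server rules, and the noise level of a round is revealed only after its query point is broadcast.

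We make three contributions. First, we give an accelerated server update that keeps the weights of [1] and has a finite-time guarantee on every fading path. Its loss is at most $(2+o(1))/(\mu\Lambda_t)$ as $\Lambda_t=R_1+\dots+R_t$ grows. Second, we refine its power normalization, using an unbiased estimate of the squared gradient norm. Third, we prove a converse that matches the refined scheme. Under ergodic fading, the two bounds determine the minimax mean squared error up to a factor $1+\mathcal O(1/T)$. To our knowledge, this expansion is new even for Gaussian mean estimation over static channels.

Section II describes the model. Section III presents the schemes, the converse and the main theorem. Section IV evaluates the theorem for Rayleigh fading, and Section V concludes.

## II. SYSTEM MODEL

### A. Distributed SGD

A server and $n$ clients minimize an $L$-smooth, $\mu$-strongly convex function $F:\mathbb R^d\to\mathbb R$ with minimizer $x^*$ and minimum $f^*$. They start from a point $x_0$ with $\|x_0-x^*\|\le D$. When queried at $w$, client $i$ draws a fresh independent sample and computes a stochastic gradient $g_{i,t}$ with

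$$\mathbb E g_{i,t}=\nabla F(w),\qquad \mathbb E\|g_{i,t}-\nabla F(w)\|^2\le\sigma_i^2.\tag{2}$$

The positive numbers $\mu,L,D,\sigma_1,\dots,\sigma_n$ are known. We write $\mathcal P$ for the class of all problems with these properties. It contains those of [1, Theorem 1], and the sample distribution need not have finite support.

### B. Learning Pipeline

Round $t$ has four steps.

**(1) Download.** The server broadcasts a query point $w_t$ and any control information without error.

**(2) Local computation.** Client $i$ computes $g_{i,t}$ at $w_t$.

**(3) Upload.** Client $i$ encodes $g_{i,t}$ as $s_{i,t}\in\mathbb R^d$ and transmits it. As in FEDAVG, it retains no gradients for later rounds.

**(4) Aggregation.** The server observes the channel outputs and gains, and updates its model.

### C. Communication over Fading Channels

The uplinks are orthogonal. In slot $(i,t)$ the server receives

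$$y_{i,t}=h_{i,t}s_{i,t}+n_{i,t},\qquad \mathbb E\|s_{i,t}\|^2\le dP,\tag{3}$$

where the $n_{i,t}\sim\mathcal N(0,N_0I_d)$ are independent. We write $S_{i,t}=Ph_{i,t}^2/N_0$ for the SNR per symbol. With this convention the equalized noise has the total variance used in the analysis of [1].

The *fading path* $\{h_{i,t}\}$ is an arbitrary deterministic real array. Random fading that is independent of the samples and the noise is covered by conditioning. Define

$$R_{i,t}=\frac{S_{i,t}}{\sigma_i^2(1+S_{i,t})},\qquad R_t=\sum_iR_{i,t},\qquad V_t=\sum_i\frac{S_{i,t}}{\sigma_i^4(1+S_{i,t})^2},$$

$$\Lambda_T=\sum_{t\le T}R_t,\qquad \Gamma_T=\sum_{t\le T}\frac{V_t}{1+\Lambda_t}.\tag{4}$$

Let $q=\max_i\sigma_i^{-2}$ and $Q=\sum_i\sigma_i^{-2}$. Then $R_t\le Q$ and $V_t\le qR_t$, so that $\Gamma_T\le q\ln(1+\Lambda_T)$.

Our schemes use uncoded transmission, $s_{i,t}=\sqrt{dP/M_{i,t}}\,g_{i,t}$, with a normalizer $M_{i,t}>0$ fixed before the round. Equalization gives $\hat g_{i,t}$, which is $g_{i,t}$ plus centered noise of total variance $M_{i,t}/S_{i,t}$. The server uses the weights of [1] to form

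$$\hat g_t=\sum_i\frac{R_{i,t}}{R_t}\hat g_{i,t}=\nabla F(w_t)+\xi_t.$$

It ignores clients with $S_{i,t}=0$ and makes no update if $R_t=0$. Given the past, $\xi_t$ is centered. If $M_{i,t}\le\sigma_i^2+G_t$ for all $i$, where the *offset* $G_t$ is determined by the past, then

$$R_t^2\,\mathbb E\big[\|\xi_t\|^2\mid\text{past}\big]\le\sum_{i:S_{i,t}>0}R_{i,t}^2\Big(\sigma_i^2+\frac{\sigma_i^2+G_t}{S_{i,t}}\Big)=R_t+V_tG_t.\tag{5}$$

## III. MINIMAX-OPTIMAL LEARNING OVER FADING CHANNELS

We first prove a finite-time bound, then sharpen it for long horizons, and finally show that the sharpened bound cannot be improved. The benchmark is defined as follows.

**Definition 1** *A protocol chooses, for each slot, a query point and a possibly randomized encoder $g_{i,t}\mapsto s_{i,t}$, and outputs a model $\hat x$ after $T$ rounds. These choices may depend on all earlier channel outputs, a random seed, the known parameters, the horizon and the entire fading path. The protocol is admissible if the power constraint in (3) holds in every slot for every problem in $\mathcal P$.*

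**Definition 2** *The minimax error along a fading path is $\Delta_T^*=\inf\sup_{\mathcal P}\mathbb E\|\hat x-x^*\|^2$, where the infimum is over admissible protocols.*

Unless stated otherwise, constants in $\mathcal O(\cdot)$ depend only on $d,\mu,L,D,\sigma_1,\dots,\sigma_n$. In the proofs of Propositions 1 and 2 we replace $x$ by $\mu(x-x^*)$ and $F$ by $\mu(F-f^*)$. This preserves gradients and gives $\mu=1$, $L=\kappa$, $x^*=0$ and $f^*=0$. The function

$$\psi(x)=F(x)-\tfrac12\|x\|^2$$

is then convex, nonnegative and $(\kappa-1)$-smooth, with $\psi(0)=0$. We use the standard fact [17, Theorem 2.1.5] that a convex $\ell$-smooth function $f$ with minimum $f(0)=0$ satisfies

$$\|\nabla f(x)\|^2\le\ell\langle x,\nabla f(x)\rangle,\qquad\|\nabla f(x)\|^2\le2\ell f(x).\tag{6}$$

Our first scheme measures time by $\Lambda_t$. For a parameter $\gamma$, put $K=5\sqrt\kappa\,Q+\gamma q$ and $J_0=1/(\mu LD^2)$. Let $J_t\ge J_0$ solve

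$$J_t-J_0+K\ln(J_t/J_0)=\Lambda_t.\tag{7}$$

Set $z_0=x_0$, $\delta_t=Q/(J_{t-1}+K)$ and $\lambda_t=R_t/Q$. The server runs

$$\begin{aligned}
w_t&=\frac{(1-\delta_t)x_{t-1}+2\delta_tz_{t-1}}{1+\delta_t},\\
x_t&=(1-\lambda_t)x_{t-1}+\lambda_t\big(w_t-4\delta_t^2\hat g_t/\mu\big),\\
z_t&=(1-\lambda_t\delta_t)z_{t-1}+\lambda_t\delta_t\big(w_t-\hat g_t/\mu\big).
\end{aligned}\tag{8}$$

The query point does not depend on the current channel. After seeing the channel, the server takes a fraction $\lambda_t$ of an accelerated step.

**Proposition 1** *Use either of the following rules:*

- *(a) $M_{i,t}=\mathbb E\|g_{i,t}\|^2$, as in [1], with $\gamma=4$;*
- *(b) $M_{i,t}=\sigma_i^2+9\kappa/J_{t-1}$, with $\gamma=9\kappa$.*

*For every problem in $\mathcal P$, every fading path and every $t$, scheme (8) meets the power constraint and satisfies*

$$\mathbb E\|z_t-x^*\|^2\le\frac1{\mu^2J_t},\qquad \mathbb EF(x_t)-f^*\le\frac2{\mu J_t}.\tag{9}$$

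Rule (a) needs a statistic of the unknown problem, whereas rule (b) is admissible. By (7), $J_t\ge\Lambda_t-K\ln(1+\Lambda_t/J_0)$ and $J_t\ge\min\{\Lambda_t/2,\,J_0e^{\Lambda_t/(2K)}\}$. In particular,

$$\mathbb EF(x_t)-f^*\le\max\Big\{\frac4{\mu\Lambda_t},\ 2LD^2e^{-\Lambda_t/(2K)}\Big\}.$$

When $R_t\equiv R$, the loss bound in (9) is asymptotic to $2/(\mu Rt)$, which is $\kappa$ times smaller than the noise term of (1). The initial error now decays exponentially, with $K\le9\sqrt\kappa\,Q$ under rule (a). The proof also allows $Q$ to be replaced by any known upper bound on $\max\{q,\sup_tR_t\}$.

*Proof.* Let $\Phi(x,z)=\|z\|^2+\psi(x)$. We show by induction that

$$\mathbb E\Phi(x_t,z_t)\le1/J_t,\qquad\mathbb E\|x_t\|^2\le2/J_t.\tag{10}$$

This implies (9), since $F=\psi+\frac12\|\cdot\|^2$. It holds at $t=0$ because $\|x_0\|^2\le\Phi(x_0,x_0)\le\kappa\|x_0\|^2\le1/J_0$.

Write $x,z,J$ for the values at time $t-1$, and drop the index $t$ from $w,\delta,\lambda,\xi$. Put $u=\nabla\psi(w)$, $\eta=4\delta^2$ and $\epsilon=5\sqrt\kappa\,\delta$. Then $\epsilon\le1$, $\delta\le\epsilon/5$ and $\kappa\eta\le4/25$. From (7) we have $R_t\ge(J_t-J)(1+K/J_t)$, and hence

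$$(1-\lambda\delta)/J\le1/J_t.\tag{11}$$

*Noise.* Convexity and the induction hypothesis give $\mathbb E\|w\|^2\le2/((1+\delta)J)$. Inequality (5) applies with $G_t=\mathbb E\|\nabla F(w)\|^2=\mathbb E\|w+u\|^2$ under rule (a), and with $G_t=\gamma/J$ under rule (b). Thus $\lambda^2\mathbb E\|\xi\|^2\le\lambda\beta$, where $\beta=(1+qG_t)/Q$. Since $(J+\gamma q)/Q=(1-\epsilon)/\delta$ and $q\le Q$, both rules give

$$\beta\le\frac{1-\epsilon}{\delta J}+2\mathbb E\|u\|^2,\qquad\beta\le\frac1{\delta J}+\mathbb E\|\nabla F(w)\|^2.\tag{12}$$

*A full noiseless step.* Let $\bar x=w-\eta\nabla F(w)$ and $\bar z=(1-\delta)z-\delta u$, so that

$$x_t=(1-\lambda)x+\lambda\bar x-\lambda\eta\xi,\qquad z_t=(1-\lambda)z+\lambda\bar z-\lambda\delta\xi.\tag{13}$$

We have $\bar x=(1-\eta)(w-\eta'u)$ with $\eta'=\eta/(1-\eta)$, and $(\kappa-1)\eta'\le\kappa\eta\le4/25$. Convexity and smoothness of $\psi$ give

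$$\psi(\bar x)\le(1-\eta)\psi(w-\eta'u)\le(1-\delta^2)\psi(w)-\tfrac{92}{25}\delta^2\|u\|^2.$$

Next add the inequalities $\psi(w)\le\psi(x)+\langle u,w-x\rangle$ and $\psi(w)\le\langle u,w\rangle$ with weights $(1-\delta)^2$ and $2\delta(1-\delta)$. By the choice of $w$,

$$(1-\delta^2)\psi(w)\le(1-\delta)^2\psi(x)+2\delta(1-\delta)\langle u,z\rangle.$$

The inner product cancels against the cross term of $\|\bar z\|^2$, which leaves

$$\Phi(\bar x,\bar z)\le(1-\delta)^2\Phi(x,z)-\tfrac{67}{25}\delta^2\|u\|^2.\tag{14}$$

*First inequality in (10).* By (13), convexity of $\Phi$ and smoothness of $\psi$,

$$\mathbb E\Phi(x_t,z_t)\le\frac{1-\lambda}J+\lambda\Big[\mathbb E\Phi(\bar x,\bar z)+\delta^2\big(1+\tfrac8{25}\epsilon^2\big)\beta\Big].$$

Here we used $\delta^2+\kappa\eta^2/2=\delta^2(1+\frac8{25}\epsilon^2)$. Insert (14) and the first bound in (12). The noise adds at most $\frac{66}{25}\delta^2\mathbb E\|u\|^2$, which (14) absorbs. The bracket is therefore at most

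$$\frac{(1-\delta)^2+\delta(1+\frac8{25}\epsilon^2)(1-\epsilon)}J\le\frac{1-\delta}J,$$

because $\delta+(1+\frac8{25}\epsilon^2)(1-\epsilon)\le\frac\epsilon5+1-\epsilon+\frac{8\epsilon}{25}\le1$. Now apply (11).

*Second inequality in (10).* By (6) and strong convexity,

$$\|\bar x\|^2+\eta^2\|\nabla F(w)\|^2\le\|w\|^2-2\eta(1-\kappa\eta)\langle w,\nabla F(w)\rangle\le(1-6\delta^2)\|w\|^2.$$

With (13), the second bound in (12) and $\delta\le1/5$, this gives

$$\mathbb E\|x_t\|^2\le\frac2J\Big[1-\lambda+\lambda\Big(\frac{1-6\delta^2}{1+\delta}+8\delta^3\Big)\Big]\le\frac{2(1-\lambda\delta)}J\le\frac2{J_t}.$$

*Power.* Rule (a) meets the constraint by definition. For rule (b), note that $\|\nabla F(w)\|\le\|\nabla F(x)\|+2\kappa\delta\|z-x\|$. By (6) and (10),

$$\big(\mathbb E\|\nabla F(w)\|^2\big)^{1/2}\le\Big(2+\tfrac25(1+\sqrt2)\Big)\sqrt{\kappa/J}\le3\sqrt{\kappa/J}.$$

Hence $\mathbb E\|g_{i,t}\|^2\le M_{i,t}$. ∎

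Rule (b) reserves power for the largest gradient that any problem in $\mathcal P$ might produce. This is harmless to first order, but it inflates the logarithmic term. Our second scheme estimates the reserve it needs.

Fix a threshold $H_*\ge2$, and run (8) with rule (b) until the first time $\tau$ with $J_\tau\ge H_*$. For $t\ge\tau$ let $H_t=J_\tau+\Lambda_t-\Lambda_\tau$, and group the later rounds into epochs. An epoch that starts after round $t_0$ has $H=H_{t_0}$, uses the single query point $w=z_{t_0}$, and updates

$$H_tz_t=H_{t-1}z_{t-1}+R_t\big(w-\hat g_t/\mu\big).\tag{15}$$

The epoch has three segments, with targets $H^{2/3}$, $H^{2/3}$ and $H^{5/6}$. A segment ends once the sum of $R_t$ over it reaches its target. Throughout, $M_{i,t}=\sigma_i^2+G_t$. The first two segments are pilots. They use $G_t=2\kappa^2/H$ and produce the $R_t$-weighted averages $\bar g_1,\bar g_2$ of their vectors $\hat g_t$. The third segment uses the offset

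$$G=\max\Big\{\langle\bar g_1,\bar g_2\rangle,\,-\frac1{2q}\Big\}+H^{-7/6}.\tag{16}$$

**Proposition 2** *There are constants $H_*$ and $C$, independent of the fading path, for which this scheme is admissible and satisfies, for every problem in $\mathcal P$ and every $T$,*

$$\frac1{\mu^2\,\mathbb E\|z_T-x^*\|^2}\ge\Lambda_T-\Gamma_T-C.$$

The scheme needs neither the horizon nor future channel gains, and it adds one scalar to each broadcast. The offset (16) is allowed to be negative, which keeps its bias small.

*Proof.* We have $J_\tau=\mathcal O(1)$ and $\Lambda_t=\mathcal O(1)$ for $t\le\tau$, with constants that depend on $H_*$. The bound is thus trivial for $T\le\tau$, and $H_t=\Lambda_t+\mathcal O(1)$ afterwards.

Let $A_t=H_t^2\,\mathbb E\|z_t\|^2$. Proposition 1 gives $A_\tau\le H_\tau$. We assume inductively that $A_{t_0}\le2H$ at the start of an epoch. Until $H_*$ is fixed below, implied constants do not depend on it.

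*Pilots.* Put $a=\|\nabla F(w)\|^2$. Then $\mathbb Ea\le2\kappa^2/H$, so the pilots meet the power constraint. Given $w$, the errors $e_k=\bar g_k-\nabla F(w)$ are independent and centered. By (5), their second moments are at most $\omega=(1+2q\kappa^2/H)H^{-2/3}$. For $\hat a=\langle\bar g_1,\bar g_2\rangle$ we have

$$\hat a-a=\langle\nabla F(w),e_1\rangle+\langle\nabla F(w),e_2\rangle+\langle e_1,e_2\rangle.$$

Given $w$, these terms are centered and uncorrelated. Hence $\mathbb E[\hat a\mid w]=a$ and

$$\mathbb E(\hat a-a)^2\le2\omega\,\mathbb Ea+\omega^2=\mathcal O(H^{-4/3}).$$

The truncation in (16) moves $\hat a$ upward and toward $a$, by at most $(|\hat a-a|-\frac1{2q})_+\le\frac q2(\hat a-a)^2$. So $\zeta=G-a$ satisfies

$$\mathbb E[\zeta\mid w]\ge H^{-7/6},\qquad\mathbb E\zeta=\mathcal O(H^{-7/6}),\qquad\mathbb E\zeta^2=\mathcal O(H^{-4/3}).\tag{17}$$

*Power in the third segment.* Let $b=\sigma_i^2+a$. Then $b\ge1/q$ and $M_{i,t}=b+\zeta\ge1/(2q)$. By (17) and Jensen's inequality,

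$$\frac{\mathbb E\|s_{i,t}\|^2}{dP}\le\mathbb E\frac b{b+\zeta}=1-\mathbb E\frac\zeta b+\mathbb E\frac{\zeta^2}{b(b+\zeta)}\le1-\frac{H^{-7/6}}{\sigma_i^2+\mathbb Ea}+\mathcal O(H^{-4/3}).$$

This is at most one when $H_*$ is large.

*Error within an epoch.* For $t$ in the epoch let $m=H_t-H=\mathcal O(H^{5/6})$, and put $u=\nabla\psi(w)$. Unrolling (15) gives $H_tz_t=Hw-mu-\sum_{j=t_0+1}^tR_j\xi_j$. The noise terms are martingale differences, so (5) yields

$$A_t\le\mathbb E\|Hw-mu\|^2+m+\sum_{j=t_0+1}^tV_j\,\mathbb EG_j.$$

The pilots contribute $\mathcal O(H^{-1/3})$ to the last sum. In the third segment $\mathbb EG_j=\mathbb Ea+\mathbb E\zeta$, and the terms $\mathbb E\zeta$ also contribute $\mathcal O(H^{-1/3})$. By (6),

$$\|Hw-mu\|^2\le H^2\|w\|^2-m(2H-\kappa m)\langle w,u\rangle,\qquad a\le\|w\|^2+(\kappa+1)\langle w,u\rangle.$$

We have $\langle w,u\rangle\ge0$ and $\sum_jV_j\le qm$. For large $H_*$ we also have $2H-\kappa m\ge q(\kappa+1)$, so the inner products can be dropped. Therefore

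$$A_t-H_t\le A_{t_0}-H+\frac{A_{t_0}}{H^2}\sum_{j=t_0+1}^tV_j+\mathcal O(H^{-1/3}).\tag{18}$$

The last two terms total $\mathcal O(H^{-1/6})$. At the end of the epoch $m\ge H^{5/6}$, so for large $H_*$ they are at most $m$, and $A_t\le2H_t$. We fix such an $H_*$, which closes the induction.

*Summation over epochs.* Each completed epoch increases $H$ by $\Theta(H^{5/6})$, so the $k$th epoch starts at $H=\Theta(k^6)$. Summing the increments $\mathcal O(H^{-1/6})=\mathcal O(1/k)$ gives $A_{t_0}\le H+\mathcal O(\ln H)$. For every $j$ in the epoch, $1+\Lambda_j\le H+\mathcal O(H^{5/6})$, and hence

$$\frac{A_{t_0}}{H^2}\le\frac1{1+\Lambda_j}+\mathcal O(H^{-7/6}).$$

Substitute this into (18) and sum again. The remainders are now $\mathcal O(H^{-1/3})=\mathcal O(k^{-2})$, so $A_T\le H_T+B$ with $B=\Gamma_T+\mathcal O(1)\ge0$. Finally,

$$\frac1{\mathbb E\|z_T\|^2}\ge\frac{H_T^2}{H_T+B}\ge H_T-B.\qquad∎$$

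We now turn to the converse, beginning with a single slot. In the next statement, $W$ represents sampling noise, $U$ is what the server already knows, and $v$ is the server's remaining error.

**Proposition 3** *Let $W\sim\mathcal N(0,I_d)$ be independent of $(v,U)$, where $\mathbb E[v\mid U]=0$ and $\|v\|\le r\le1/2$. Let a channel input obeying (3) be any randomized function of $(v+W,U)$, and let $Y$ be the output at SNR $S$. Then $\hat W=\mathbb E[W\mid Y,v,U]$ satisfies*

$$\mathbb E\|\hat W\|^2\le\frac{dS}{1+S}-\frac S{(1+S)^2}\,\mathbb E\|v\|^2+c\,r^3,$$

*where $c$ is an absolute constant.*

The left side is the trace of the Fisher information about $v$ in $Y$, averaged over $(v,U)$. The negative term arises because the encoder cannot separate $v$ from $W$, and so spends some capacity on $v$.

*Proof.* Implied constants in this proof are absolute. Let

$$\Sigma=\mathbb E[(W-\hat W)(W-\hat W)^\top\mid v,U]=I_d-\mathbb E[\hat W\hat W^\top\mid v,U].$$

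The capacity of the Gaussian channel, the chain rule and the Gaussian maximum entropy bound give

$$\frac d2\ln(1+S)\ge I(v;Y\mid U)+I(W;Y\mid v,U)\ge I(v;Y\mid U)-\frac12\mathbb E\ln\det\Sigma.\tag{19}$$

In particular $\Sigma\succ0$ almost surely.

*Expanding the mutual information.* Given $U$, let $\Pi_v$ be the law of $Y$ when the shift equals $v$, and let $\bar\Pi$ be its average over $v$. Then

$$I(v;Y\mid U)=\mathbb E\,\mathrm{KL}(\Pi_v\|\Pi_0)-\mathbb E\,\mathrm{KL}(\bar\Pi\|\Pi_0).$$

Let $v'$ be a conditionally independent copy of $v$. Data processing and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\bar\Pi\|\Pi_0)\le\mathbb E[e^{\langle v,v'\rangle}\mid U]-1\le r^4.$$

The last step uses $\mathbb E[v\mid U]=0$ and $e^x\le1+x+x^2$ for $|x|\le1$.

Now condition on $(v,U)$. Put $\Xi=e^{-\langle v,W\rangle-\|v\|^2/2}-1$ and $a=\mathbb E[\Xi\mid Y]$. Then $d\Pi_0/d\Pi_v=1+a$ and $\mathbb Ea=0$. Since $\ln(1+a)\le a-a^2/2+a^3/3$ for $a>-1$,

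$$\mathrm{KL}(\Pi_v\|\Pi_0)\ge\tfrac12\mathbb Ea^2-\tfrac13\mathbb E|\Xi|^3.$$

With $b=\|v\|^2$, direct Gaussian integration gives

$$\mathbb E\Xi^4=e^{6b}-4e^{3b}+6e^b-3=\mathcal O(r^4),\qquad\mathbb E(\Xi+\langle v,W\rangle)^2=e^b-1-b\le r^4.$$

Thus $\mathbb E|\Xi|^3=\mathcal O(r^3)$. Moreover, $a$ is within $r^2$ in $L^2$ of $-\langle v,\hat W\rangle$, whose squared $L^2$ norm is $\|v\|^2-v^\top\Sigma v\le r^2$. So $\mathbb Ea^2\ge\|v\|^2-v^\top\Sigma v-2r^3$. Averaging over $(v,U)$ and substituting into (19), we obtain

$$d\ln(1+S)+\mathbb E\big[v^\top\Sigma v+\ln\det\Sigma\big]\ge\mathbb E\|v\|^2-\mathcal O(r^3).\tag{20}$$

*Eliminating $\Sigma$.* The matrix $B=(1+S)I_d-vv^\top$ is positive definite. Applying $x\ge1+\ln x$ to the eigenvalues of $B^{1/2}\Sigma B^{1/2}$ gives $\operatorname{tr}(B\Sigma)\ge d+\ln\det B+\ln\det\Sigma$. Also,

$$\ln\det B=d\ln(1+S)+\ln\Big(1-\frac{\|v\|^2}{1+S}\Big)\ge d\ln(1+S)-\frac{\|v\|^2}{1+S}-r^4.$$

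Taking expectations and using (20) yields

$$(1+S)\,\mathbb E\operatorname{tr}\Sigma\ge d+\frac S{1+S}\mathbb E\|v\|^2-\mathcal O(r^3).$$

The claim follows from $\mathbb E\|\hat W\|^2=d-\mathbb E\operatorname{tr}\Sigma$. ∎

Summing this bound over the slots matches Proposition 2 and gives our main result.

**Theorem 1** *There is a constant $C$, depending only on $d,\mu,L,D,\sigma_1,\dots,\sigma_n$, such that for every fading path and every $T$,*

$$\Lambda_T-\Gamma_T-C\ \le\ \frac1{\mu^2\Delta_T^*}\ \le\ \min\Big\{\Lambda_T+\frac{\pi^2}{\mu^2D^2},\ \ \Lambda_T-\Gamma_T+C+C\sum_{t\le T}(1+\Lambda_t)^{-6/5}\Big\}.\tag{21}$$

*Consequently, $\Delta_T^*\to0$ if and only if $\Lambda_T\to\infty$, and in that case $\mu^2\Lambda_T\Delta_T^*\to1$. If $\liminf_t\Lambda_t/t>0$, then along that path*

$$\boxed{\ \Delta_T^*=\frac1{\mu^2\big(\Lambda_T-\Gamma_T+\mathcal O(1)\big)}\ }\tag{22}$$

*and this error is attained by uncoded transmission with causal CSIR.*

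The growth condition holds almost surely for stationary ergodic fading with $\mathbb ER_1>0$. On such paths, nonlinear coding, feedback and advance channel knowledge together improve the error by a factor of only $1+\mathcal O(1/T)$. Neither $\Lambda_T$ nor $\Gamma_T$ involves $L$, $D$ or $d$. Since $F(x)-f^*\ge\frac\mu2\|x-x^*\|^2$, the theorem also shows that the loss bound in (9) is within a factor $4+o(1)$ of the minimax loss whenever $\Lambda_T\to\infty$.

*Proof.* The left inequality in (21) is Proposition 2. The consequences follow from (21) and $\Gamma_T\le q\ln(1+\Lambda_T)$. It remains to prove the right inequality. Fix an admissible protocol, and change coordinates so that $\mu=1$ and $x_0=0$. The radius becomes $D'=\mu D$.

*The hard problems.* Let $\varsigma_i=\sigma_i/\sqrt d$. Client $i$ draws $X=\theta+\varsigma_iW$ with $W\sim\mathcal N(0,I_d)$, and uses the sample loss $\frac12\|x-X\|^2$. For $\|\theta\|\le D'$ this is a problem in $\mathcal P$ with $x^*=\theta$. Order the slots by round and then by client. Let $\mathcal Y$ denote the seed and the outputs before a given slot. The gradient is $w-X$ and $w$ is a function of $\mathcal Y$, so the channel input is a randomized function of $(X,\mathcal Y)$.

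Let $p_\rho$ be the product density whose factors are $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, where $b=\rho/\sqrt d$. It is supported in the ball of radius $\rho$, and its Fisher information has trace $\pi^2d^2/\rho^2$. Draw $\theta\sim p_{D'}$. The power constraint continues to hold after averaging over $\theta$.

*The van Trees inequality.* We use the argument of [18], allowing an estimator $\hat\theta$ to see the first several slots and also $\theta+Z$, where $Z\sim p_\rho$ is independent of everything else.

Given $\mathcal Y$, the density of a slot's output $Y$ is a Gaussian convolution of a bounded positive function. It is therefore smooth in $\theta$, with score $\hat W/\varsigma_i$, where $\hat W=\mathbb E[W\mid Y,\theta,\mathcal Y]$. Put $\phi_{i,t}=\mathbb E\|\hat W\|^2/(d\sigma_i^2)$.

The joint density $p$ of $\theta$ and the observations is continuously differentiable and compactly supported in $\theta$. Integration by parts gives $\mathbb E\langle\hat\theta-\theta,\nabla_\theta\ln p\rangle=d$ for every estimator of finite risk. The scores of the prior, of $\theta+Z$ and of the slots are orthogonal, since each is centered given the variables before it. By the Cauchy–Schwarz inequality,

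$$\frac1{\mathbb E\|\hat\theta-\theta\|^2}\le\frac{\pi^2}{D'^2}+\frac{\pi^2}{\rho^2}+\sum_{\text{observed }(i,t)}\phi_{i,t}.\tag{23}$$

If $\theta+Z$ is not observed, the term $\pi^2/\rho^2$ is absent.

*First order.* Proposition 3 with $U=(\theta,\mathcal Y)$ and $v=0$, $r=0$ gives $\phi_{i,t}\le R_{i,t}$. The worst-case error is at least its average over the prior, so (23) proves the first upper bound in (21).

*Second order.* Fix a slot $(i,t)$. Let $\ell=1+\Lambda_t$ and $\rho=\frac14\ell^{-2/5}\min_j\varsigma_j$, and set

$$U=(\mathcal Y,\theta+Z),\qquad\bar\theta=\mathbb E[\theta\mid U],\qquad v=(\theta-\bar\theta)/\varsigma_i.$$

Both $\theta$ and $\bar\theta$ lie within $\rho$ of $\theta+Z$, so $\|v\|\le r=\frac12\ell^{-2/5}$. Since $X=\bar\theta+\varsigma_i(v+W)$, Proposition 3 applies. Its vector $\hat W$ is the one defined above, because $(v,U)$ and $(\theta,\mathcal Y,Z)$ determine each other and $Z$ is independent of $(\theta,\mathcal Y,W,Y)$.

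Although the side information makes $v$ bounded, it barely reduces the error. Indeed, (23) and the first-order bound for the earlier slots give

$$\mathbb E\|\theta-\bar\theta\|^2\ge\frac1{\ell+\mathcal O(\ell^{4/5})}\ge\frac1\ell-\mathcal O(\ell^{-6/5}).$$

As $\mathbb E\|v\|^2=(d/\sigma_i^2)\,\mathbb E\|\theta-\bar\theta\|^2$, Proposition 3 yields

$$\phi_{i,t}\le R_{i,t}-\frac{S_{i,t}}{\sigma_i^4(1+S_{i,t})^2}\cdot\frac1{1+\Lambda_t}+\mathcal O\big((1+\Lambda_t)^{-6/5}\big).$$

Sum over all slots, and apply (23) to the protocol's output without side information. This is the second upper bound in (21). ∎

The theorem extends to $E>1$ gradient evaluations per client and round, a case deferred in [1], with $\sigma_i^2$ replaced by $\sigma_i^2/E$. For achievability, each client averages $E$ gradients at $w_t$. For the converse, any local procedure on the hard problems is a function of $E$ Gaussian samples. Their mean is sufficient for $\theta$, so the channel input is a randomized function of that mean and $\mathcal Y$, and the proof applies unchanged. Local SGD steps therefore cannot improve either term of (22).

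## IV. ANALYTICAL RESULTS FOR RAYLEIGH FADING

### A. Setup

Let $\sigma_i=\sigma$, and let the $S_{i,t}$ be independent exponential variables with mean $\bar S$. Put

$$\nu=\mathbb E\frac1{1+S_{i,t}}=\frac{e^{1/\bar S}}{\bar S}\int_{1/\bar S}^\infty\frac{e^{-x}}x\,dx.$$

Integration by parts gives $\mathbb E(1+S_{i,t})^{-2}=(1-\nu)/\bar S$. The means of $R_t$ and $V_t$ are thus

$$\bar R=\frac{n(1-\nu)}{\sigma^2},\qquad\bar V=\frac n{\sigma^4}\Big(\nu-\frac{1-\nu}{\bar S}\Big).$$

### B. Results

The variables $R_t$ and $V_t$ are bounded. By Hoeffding's inequality and the Borel–Cantelli lemma, their partial sums are almost surely $t\bar R+\mathcal O(t^{2/3})$ and $t\bar V+\mathcal O(t^{2/3})$, with path-dependent constants. Summation by parts gives $\Gamma_T=(\bar V/\bar R)\ln T+\mathcal O(1)$. Hence, almost surely,

$$\frac1{\mu^2\Delta_T^*}=\Lambda_T-\frac1{\sigma^2}\Big(\frac\nu{1-\nu}-\frac1{\bar S}\Big)\ln T+\mathcal O(1).$$

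The logarithmic penalty does not depend on the number of clients. At the average SNR of 0 dB used in the experiments of [1], we have $\nu\approx0.596$, and the coefficients are as follows.

| Channel | Limit of $\sigma^2\Lambda_T/(nT)$ | Limit of $\sigma^2\Gamma_T/\ln T$ |
|---|---|---|
| Static, 0 dB | 0.500 | 0.500 |
| Rayleigh, 0 dB | 0.404 | 0.477 |

At high accuracy, Rayleigh fading thus requires about 24% more rounds than a static channel of the same average SNR. The bound of [7] would put $\mathbb E\ln(1+S_{i,t})\approx0.596$ in place of the exact value $0.404$.

## V. CONCLUSION

We have determined the minimax mean squared error of strongly convex FL along a fading path. The leading constant is exact on every path where learning is possible. When $\Lambda_T$ grows linearly, the reciprocal of the error is determined up to an additive constant. The weights of [1] attain this limit once they are combined with a suitable server update and power normalization.

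The converse assumes a power constraint in each round and clients that store no past gradients. It does not cover moving power between rounds or coding across rounds. For the loss, our bounds leave a factor of four, and we do not claim that the transient in Proposition 1 is optimal.

## REFERENCES

[1] Y. Mu, C. Shen, and Y. C. Eldar, "Optimizing federated averaging over fading channels," in *Proc. IEEE ISIT*, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," *IEEE Trans. Signal Processing*, vol. 69, 2021.

[4] R. Zhang and W. Mou, "Federated learning over physical channels: Adaptive algorithms with near-optimal guarantees," arXiv:2509.02538, 2025.

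[5] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[6] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[7] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[8] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, vol. 11, no. 4, 1965.

[9] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

[10] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, no. 3, 1954.

[11] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

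[12] N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar, "A universally optimal multistage accelerated stochastic gradient method," arXiv:1901.08022, 2019.

[13] K. Gupta, J. W. Siegel, and S. Wojtowytsch, "Nesterov acceleration despite very noisy gradients," arXiv:2302.05515, 2023.

[14] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, no. 1, 2018.

[15] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, vol. 199, 2023.

[16] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," arXiv:2611.32428, 2026.

[17] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, no. 1/2, 1995.
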